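# Geostatistical Model Selection under Arbitrary Errors: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** *In geostatistics, BIC is usually computed from a Matérn likelihood that need not describe the errors. This article determines when such misspecification is harmless for variable selection. The sites are separated, and the covariates are Matérn-type Gaussian fields independent of the errors. A Matérn covariance with nugget is fitted by maximum likelihood, with free variances and with range and smoothness in compact intervals. For a fixed number of covariates and increasingly dense sites, BIC avoids over-fitting uniformly over all nonconstant error vectors if and only if the lowest admitted smoothness is at least that of every covariate. Under this condition a finite-sample selection bound holds in every dimension. For errors with bounded mean square, and for Hölder processes plus Gaussian noise, the criterion also attains the known-covariance detection boundary up to the order of its penalty, within explicit smoothness ranges.*

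**Keywords.** *Bayesian information criterion; Consistency; Fixed-domain asymptotics; Misspecification; Spurious regression; Variable selection.*

## 1 Geostatistical Models

Fix $d\ge1$ and $0\le\delta\le1$, and put $V=n^\delta$ and $h=(V/n)^{1/d}$. Data are collected at sites $s_1,\dots,s_n$ in $D=[0,V^{1/d}]^d$ satisfying

**(D)** $|s_i-s_j|\ge ch$ for all $i\ne j$ and some constant $c>0$.

The cases $\delta=0$, $0<\delta<1$ and $\delta=1$ give fixed-, mixed- and increasing-domain asymptotics. The response vector is
$$Z=\beta_0\mathbf 1+\sum_{j=1}^p\beta_jx_j+e. \tag{1}$$
Traditionally, $e$ is a Gaussian process plus white noise. Here it is **any** random or deterministic vector that is independent of the covariates and almost surely not a multiple of $\mathbf 1$. Both $e$ and the coefficients may change with $n$.

Let $K_{\nu,\kappa}$ be the Matérn matrix with entries
$$\int_{\mathbb R^d}\exp\{\mathrm i\omega'(s_i-s_j)\}(\kappa^2+|\omega|^2)^{-\nu-d/2}\,d\omega,$$
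and write $K_\nu=K_{\nu,1}$. As in the example of Zhang, Huang and Ing [15], the covariates are random fields.

**(X)** The vectors $x_1,\dots,x_p$ are jointly Gaussian with mean zero. For some $\nu_1,\dots,\nu_p$ in a fixed compact subset of $(0,\infty)$ and all $v_1,\dots,v_p\in\mathbb R^n$,
$$c\sum_jv_j'K_{\nu_j}v_j\le \operatorname{var}\Big(\sum_jv_j'x_j\Big)\le C\sum_jv_j'K_{\nu_j}v_j .$$

Independent Matérn fields satisfy (X) if their variances and ranges lie in compact subsets of $(0,\infty)$. The condition also permits cross-correlation and nonstationarity.

The analyst fits the working covariance
$$\Sigma_\theta=\tau^2I+\sigma^2h^dK_{\nu,\kappa},\qquad \theta=(\tau^2,\sigma^2,\nu,\kappa). \tag{2}$$
The variances $\tau^2,\sigma^2\ge0$ are not both zero and are otherwise free, so $h^d$ is only a normalization. The other parameters range over fixed intervals $[\nu_-,\nu_+]$ and $[\kappa_-,\kappa_+]$ in $(0,\infty)$, which may be single points.

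Let $\mathcal A$ be a family of subsets $\alpha\subset\{1,\dots,p\}$, with sizes $p_\alpha\le q$ and covariate matrices $X_\alpha$. Every model has an intercept. The true model $\alpha^c=\{j\ge1:\beta_j\neq0\}$ is assumed to belong to $\mathcal A$.

## 2 Generalized Information Criterion

Define the symmetric matrix $P_\theta$ by $y'P_\theta y=\min_a(y-a\mathbf 1)'\Sigma_\theta^{-1}(y-a\mathbf 1)$, and set
$$\ell(\theta;y)=\log\det\Sigma_\theta+y'P_\theta y,\qquad M(y)=\inf_\theta\ell(\theta;y).$$
For nonconstant $y$ the infimum is attained, because the family (2) is compact up to scale. With all parameters refitted in each model, the generalized information criterion [10] is
$$\mathrm{GIC}_\lambda(\alpha)=\inf_\xi M(Z-X_\alpha\xi)+\lambda p_\alpha .$$
Let $\hat\alpha_\lambda$ minimize it over $\mathcal A$. BIC has $\lambda=\log n$, and the Hannan–Quinn criterion [7] has $\lambda$ of order $\log\log n$.

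Consistency for a known covariance is stated in [15]. Chang, Huang and Ing [4] allow estimated and misspecified covariances for Gaussian errors. They impose conditions on the estimates and verify them for exponential models in one and two dimensions. Engh [6] studies generalized least squares under infill when a prespecified working covariance dominates the true one up to a constant. Strongly dependent errors can produce spurious spatial regressions [9], so some restriction on the errors might seem unavoidable. The first theorem needs none.

Put $\Delta(\theta)=\ell(\theta;e)-M(e)$ and $I_j(\theta)=\operatorname{tr}(K_{\nu_j}\Sigma_\theta^{-1})$. The cost of the variables omitted by $\alpha$ is measured by
$$J(\alpha)=\inf_\theta\Big\{\Delta(\theta)+\sum_{j\in\alpha^c\setminus\alpha}\beta_j^2I_j(\theta)\Big\}.$$

**Theorem 1** *Assume (D), (X) and $\max_j\nu_j\le\nu_-$. There are $c,C>0$, depending only on $d$, the constants in (D) and (X), and the parameter intervals, with the following property. Suppose that $n\ge C$ and*
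$$\lambda\ge C\{p_{\alpha^c}+\log(2p)+\log\log n\},\qquad \lambda+q\log(2p)\le cn .$$
*Then, given any value of $e$, with probability at least $1-\exp(-c\lambda)$,*
$$|\hat\alpha_\lambda\setminus\alpha^c|\le2|\alpha^c\setminus\hat\alpha_\lambda|\qquad\text{and}\qquad J(\hat\alpha_\lambda)\le C\lambda\,|\alpha^c\setminus\hat\alpha_\lambda| .$$
*In particular, $P(\hat\alpha_\lambda\supsetneq\alpha^c)\le\exp(-c\lambda)$.*

**Corollary 1** *Assume (D), (X) and $\max_j\nu_j\le\nu_-$. Let $p$ be fixed, let $\mathcal A$ contain all subsets, and suppose that $\lambda/\log\log n\to\infty$ and $\lambda=o(n)$. Put $J_*=\min_{j\in\alpha^c}J(\alpha^c\setminus\{j\})$, with $\min\emptyset=\infty$. Then $P(\hat\alpha_\lambda=\alpha^c)$ tends to $1$ if $J_*/\lambda\xrightarrow{p}\infty$, and to $0$ if $J_*/\lambda\xrightarrow{p}0$.*

The mechanism is easiest to see when a covariate has exactly the fitted kernel $K$. At the minimizer of $\ell(\cdot;e)$, the first-order condition for $\sigma^2$ gives $e'P_\theta KP_\theta e\le\operatorname{tr}(K\Sigma_\theta^{-1})$. The left side is the variance of the covariate's score given $e$, and the right side is its nominal information. A related calibration of mixed-model statistics is known in genetics [14], and conditioning on the response is the viewpoint of [3]. The proof below uses global optimality of the likelihood to extend the inequality to all rougher covariates and to control the refitting of $\theta$.

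For smoother covariates the conclusion fails. Let $g$ be a function on $\mathbb R^d$ that is bounded together with each of its derivatives, and whose sample variance over the sites stays away from zero. When $\delta<1$, the sine of the first coordinate is an example. A function and its vector of values at the sites share the same symbol.

**Theorem 2** *Assume (D) and (X), with $\delta<1$ and a fixed $\nu_1>\nu_-$. Let $\alpha^c=\emptyset$ and $\{1\}\in\mathcal A$. In each of the following cases there is $\gamma>0$ such that $P(\hat\alpha_\lambda=\alpha^c)\to0$ whenever $\lambda\le n^\gamma$.*

*(i) $\nu_1>\nu_+$ and $e=g+\varepsilon$, where $\varepsilon\sim N(0,\sigma_\varepsilon^2I)$ and $\sigma_\varepsilon^2>0$ is fixed.*

*(ii) $e$ is $g$ plus a Gaussian Matérn field with smoothness $\nu_-$ and a suitably chosen variance tending to zero.*

For example, suppose that an exponential covariance with nugget is fitted to a smooth trend observed in white noise. Then, with probability tending to one, BIC prefers an irrelevant Matérn covariate of any fixed smoothness above $1/2$ to the true model. Part (ii) shows that estimating $\nu$ does not restore uniform validity. Theorems 1 and 2 together give the threshold.

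**Corollary 2** *Assume (D) and (X), with $\delta<1$ and with $p,\nu_1,\dots,\nu_p$ fixed. Let $\mathcal A$ contain all subsets. Suppose that $\lambda/\log\log n\to\infty$ and $\lambda=n^{o(1)}$, as for BIC. Then*
$$\lim_{n\to\infty}\ \sup_{\beta,\,e}P(\hat\alpha_\lambda\supsetneq\alpha^c)=\begin{cases}0,&\max_j\nu_j\le\nu_-,\\ 1,&\max_j\nu_j>\nu_-,\end{cases}$$
*where $e$ ranges over all deterministic nonconstant vectors.*

There is no threshold when $\delta=1$. All the matrices $K_\nu$ are then comparable to $I$, so (X) holds with every $\nu_j$ replaced by $\nu_-$.

Choosing $\nu_-$ according to the covariates may exclude the true error covariance from (2). The next theorem shows that little power is lost. Consider the following error classes, indexed by $\nu_0\ge0$.

**(S)** If $\nu_0=0$, assume only that $E|e|^2=O(n)$. If $\nu_0>0$, assume that $e=\eta+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2_\varepsilon I)$ is independent of $\eta$ and $\sigma^2_\varepsilon>0$ is fixed. Here $\eta$ is an $L_2$-continuous process on $\mathbb R^d$ such that, for some integer $m>\nu_0$ and all $s,v$,
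$$E\eta(s)^2\le C,\qquad E\{\nabla_v^m\eta(s)\}^2\le C|v|^{2\nu_0},$$
where $\nabla_v\eta(s)=\eta(s+v)-\eta(s)$.

The process $\eta$ may be non-Gaussian, nonstationary or deterministic. Define
$$N(\nu)=n^{1-2\nu(1-\delta)/(2\nu_0+d)} .$$

**Theorem 3** *(i) Assume the conditions of Theorem 1, and (S) with $\nu_0<\nu_++d/2$. If $\lambda p_{\alpha^c}=o(N(\nu_0))$ and $\min_{j\in\alpha^c}\beta_j^2N(\nu_j)/\lambda\to\infty$, then $P(\hat\alpha_\lambda=\alpha^c)\to1$.*

*(ii) Assume (D) and (X), with a fixed $\nu_j<\nu_0+d/2$. There are Gaussian errors satisfying (S) for which the following holds. If $\beta_j\ne0$ and $\beta_j^2N(\nu_j)=O(1)$, then no selection rule is consistent both at $\beta$ and at $\beta$ with $\beta_j$ replaced by zero, even if it knows the error distribution.*

Thus, where both parts apply, GIC attains the optimal order of $\beta_j^2$ up to the factor $\lambda$, without knowledge of $\nu_0$. For fixed $p$, this factor can be of order $\log\log n$.

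Two examples with fixed $p$ and fixed coefficients illustrate the result. In both, $\nu_-\ge1/2$.

- For $d=1$ and $\nu_0=\nu_j=1/2$, one gets $N(\nu_j)=n^{(1+\delta)/2}$, the rate in Theorem 3 of [15]. The known exponential covariance assumed there is replaced by any process with bounded second moments and variogram $O(|v|)$.
- For $d=2$, $\delta=0$ and exponential covariates, taking $\nu_0=0$ gives $N(\nu_j)=n^{1/2}$. Hence BIC is consistent for every error sequence with bounded mean square.

The boundary $\nu_j=\nu_0+d/2$ is the one found for consistent estimation of a slope by Datta and Stein [5]; see also [2]. That a fitted scale can compensate for an overly smooth kernel is known in nonparametric regression [11].

The proofs use the Gaussian law of the covariates and the separation of the sites. They do not settle whether the $\log\log n$ term is necessary.

## 3 Proofs

The symbols $\lesssim$ and $\asymp$ denote bounds up to constants, in the Loewner order for matrices. Eigenvalues $\mu_1(\cdot)\ge\mu_2(\cdot)\ge\cdots$ are in decreasing order, and $\|\cdot\|$ is the operator norm. Write
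$$H_{\nu,\kappa}=h^dK_{\nu,\kappa},\quad H_\nu=H_{\nu,1},\quad b(\nu)=1+2\nu/d,\quad f_\nu(\omega)=(1+|\omega|^2)^{-\nu-d/2}.$$
Comparing spectral densities gives $H_{\nu,\kappa}\asymp H_\nu$.

Let $\chi$ be a smooth cutoff equal to one on $D$, supported in its unit neighborhood, with derivatives bounded uniformly in $n$. Let $\|\cdot\|_{(a)}$ be the Sobolev norm of order $a$. Fourier inversion and the Cauchy–Schwarz inequality give, for any smooth function $y$,
$$y^*K_\nu^{-1}y\lesssim\|\chi y\|_{(\nu+d/2)}^2. \tag{3}$$
In particular, $g'K_\nu^{-1}g\lesssim V$.

### 3.1 Matérn matrices

**Lemma 1** *Assume (D) and write $b=b(\nu)$. Uniformly for $\nu,\nu',\kappa$ in compact subsets of $(0,\infty)$ and for $t>0$:*

*(a) $\operatorname{tr}\{H_{\nu'}(I+tH_\nu)^{-1}\}\lesssim V\int f_{\nu'}\min\{1,(tf_\nu)^{-1}\}\,d\omega$.*

*(b) $\mu_k(H_\nu)\asymp(1+k/V)^{-b}$ for $1\le k\le n$, and $\log\det(I+tH_\nu)\lesssim Vt^{1/b}$.*

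*(c) If $\nu'\le\nu$, then $H_{\nu'}\lesssim H_{\nu,\kappa}^{\,b(\nu')/b}$.*

*(d) For $v\neq0$, the function $\log v'H_{\nu,\kappa}v$ is Lipschitz in $(\nu\log n,\kappa)$, uniformly in $v$ and $n$.*

*Proof.* (a) Let $u_\omega=(\exp(\mathrm i\omega's_i))_{i\le n}$, so that $H_{\nu'}=h^d\int f_{\nu'}u_\omega u_\omega^*\,d\omega$. Now $h^d|u_\omega|^2=V$, and (3) gives $u_\omega^*K_\nu^{-1}u_\omega\lesssim V/f_\nu(\omega)$. The claim follows because $(I+tH_\nu)^{-1}$ is bounded by both $I$ and $(tH_\nu)^{-1}$.

(b) Define $(Tv)(\omega)=h^{d/2}u_\omega^*v$, so that $H_\nu=T^*f_\nu T$. Majorize the indicator of any ball $B$ of radius $1/h$ by a Gaussian function. By (D),
$$\int_B|Tv|^2\lesssim\sum_{i,j}|v_i||v_j|\exp\{-|s_i-s_j|^2/(4h^2)\}\lesssim|v|^2 .$$
Covering $\mathbb R^d$ by such balls yields
$$\int_{|\omega|\le1/h}|Tv|^2\lesssim|v|^2,\qquad\int_{|\omega|>1/h}f_\nu|Tv|^2\lesssim h^{db}|v|^2. \tag{4}$$
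Hence $\mu_1(H_\nu)\lesssim1$. By (a), $\operatorname{tr}\{tH_\nu(I+tH_\nu)^{-1}\}\lesssim Vt^{1/b}$. At $t=1/\mu_k(H_\nu)$ the left side is at least $k/2$. This proves the upper bound on the eigenvalues, and summation gives the bound on the determinant.

For the lower bound, let $V\le m\le n$ and $F=T^*1_{\{|\omega|^d\le m/V\}}T$. Then $\operatorname{tr}F\asymp m$ and $F\lesssim(m/V)^bH_\nu$. Together with (4), this gives $\mu_k(F)\lesssim\min\{1,(m/k)^b\}$. For a small constant $\epsilon$, the indices outside $[\epsilon m,m/\epsilon]$ therefore carry at most half the trace. It follows that $\mu_{\lceil\epsilon m\rceil}(F)\gtrsim1$. Choosing $m=\max(V,k/\epsilon)$ proves the bound for $k\le\epsilon n$. For larger $k$, use the classical estimate $\mu_n(K_\nu)\gtrsim h^{2\nu}$ for separated sites [13, Theorem 12.3].

(c) Let $\rho=b(\nu')/b\le1$. Hansen's inequality [8] states that $W^*A^\rho W\le(W^*AW)^\rho$ for a contraction $W$ and a bounded operator $A\ge0$. Let $T_1$ be $T$ restricted to $|\omega|\le1/h$, which is bounded by (4). Since $A\mapsto A^\rho$ is operator monotone,
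$$T_1^*f_{\nu'}T_1\lesssim(T_1^*f_\nu T_1)^\rho\lesssim H_{\nu,\kappa}^\rho.$$
By (4) and (b), the remaining frequencies contribute at most $Ch^{db\rho}I\lesssim H_{\nu,\kappa}^\rho$.

(d) The function is convex in $\nu$ by Hölder's inequality. For $|v|=1$, part (b) shows that it is $O(\log n)$ on a slightly larger interval, so its slope is $O(\log n)$. The logarithmic derivative of the spectral density in $\kappa$ is bounded. ∎

### 3.2 Calibration by the likelihood

For $\theta=(\tau^2,\sigma^2,\nu,\kappa)$, define
$$k_\theta=\min\{n,\ V(1+\sigma^2/\tau^2)^{1/b(\nu)}\},\qquad G_\theta=(\tau^2+\sigma^2)H_{\nu,\kappa},$$
with $k_\theta=n$ if $\tau=0$. Note that $G_\theta\lesssim\Sigma_\theta$. The following deterministic lemma is the main step.

**Lemma 2** *Suppose that $\nu_j\le\nu_-$. For every nonconstant $e$ and every $\theta$, the vector $a=P_\theta e$ satisfies*
$$a'K_{\nu_j}a\lesssim I_j(\theta)\{1+\Delta(\theta)/k_\theta\},\qquad a'G_\theta a\lesssim k_\theta+\Delta(\theta).$$
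*Moreover, $\|K_{\nu_j}^{1/2}\Sigma_\theta^{-1}K_{\nu_j}^{1/2}\|\lesssim I_j(\theta)/k_\theta$.*

*Proof.* Let $H=H_{\nu,\kappa}$ have orthonormal eigenvectors $\phi_k$ and eigenvalues $\mu_k$. Put $w_k=\tau^2+\sigma^2\mu_k$, $b=b(\nu)$ and $\bar k=\lceil k_\theta\rceil$. Then
$$w_k\asymp w_{\bar k}\quad(k\ge\bar k/2),\qquad(\tau^2+\sigma^2)\mu_{\bar k}\asymp w_{\bar k}. \tag{5}$$
Indeed, if $k_\theta<n$, Lemma 1(b) gives $\mu_{\bar k}\asymp\tau^2/(\tau^2+\sigma^2)$, and all terms in (5) are of order $\tau^2$. If $k_\theta=n$, then $\mu_k\asymp\mu_n\gtrsim\tau^2/(\tau^2+\sigma^2)$ for $k\ge n/2$, which again gives (5).

Let $y$ be $e$ minus its fitted intercept at $\theta$, so that $a=\Sigma_\theta^{-1}y$. Put $r_k=(\phi_k'y)^2/w_k$. For $\bar k\le l\le n$, the matrix $\tilde\Sigma=\Sigma_\theta+(w_l/\mu_l)H$ belongs to the family (2). Therefore
$$\log\det\tilde\Sigma+y'\tilde\Sigma^{-1}y\ge M(e)=\ell(\theta;e)-\Delta(\theta).$$
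With $z_k=w_l\mu_k/(\mu_lw_k)$, this reads
$$\sum_k\frac{z_k}{1+z_k}\,r_k\le\Delta(\theta)+\sum_k\log(1+z_k).$$
Here $z_k\ge1$ for $k\le l$. Also $z_k\lesssim(l/k)^b$ for all $k$, by (5), Lemma 1(b) and $l\ge V$. Since $b>1$,
$$\sum_{k\le l}r_k\lesssim l+\Delta(\theta)\qquad(\bar k\le l\le n). \tag{6}$$

For $0<\rho\le1$, define the nonincreasing sequence $\gamma_k=\mu_{\max(k,\bar k)}^\rho/w_{\bar k}$. Its sum $\Gamma$ is at least $\bar k\gamma_1$. We have $\mu_k^\rho/w_k\lesssim\gamma_k$ for all $k$. For $k\ge\bar k$ this is immediate from (5). For $k<\bar k$, combine $\mu_k^{\rho-1}\le\mu_{\bar k}^{\rho-1}$ with
$$\mu_k/w_k\lesssim(\tau^2+\sigma^2)^{-1}\asymp\mu_{\bar k}/w_{\bar k}.$$
Because $\gamma_k$ is constant for $k\le\bar k$, summation by parts and (6) give
$$a'H^\rho a\lesssim\sum_k\gamma_kr_k\lesssim\Gamma+\gamma_1\Delta(\theta),\qquad\|H^\rho\Sigma_\theta^{-1}\|\lesssim\gamma_1\le\Gamma/k_\theta. \tag{7}$$

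For $\rho=1$, we have $(\tau^2+\sigma^2)\gamma_1\asymp1$ and $\Gamma\lesssim\bar k\gamma_1$. This proves the bound involving $G_\theta$.

For $\rho=b(\nu_j)/b$, Lemma 1 gives $H_{\nu_j}\lesssim H^\rho$ and $\mu_k(H_{\nu_j})\asymp\mu_k^\rho$. The trace of a product of positive matrices is at least the sum of products of their oppositely ordered eigenvalues. Hence
$$h^dI_j(\theta)\gtrsim\sum_k\mu_k^\rho/w_k\gtrsim\sum_{k\ge\bar k/2}\gamma_k\gtrsim\Gamma .$$
The two bounds involving $K_{\nu_j}$ now follow from (7). ∎

### 3.3 A uniform likelihood inequality

Let $t_n=n^{b(\nu_+)}$. Each $\Sigma_\theta$ equals $\psi S$ for some $\psi>0$, where either $S=I+tH_{\nu,\kappa}$ with $0\le t\le t_n$, or $S=t^{-1}I+H_{\nu,\kappa}$ with $t_n\le t\le\infty$. Split the range of $t$ into $[0,1]$, dyadic intervals up to $t_n$, and $[t_n,\infty]$. Split the range of $\nu$ into intervals of length at most $1/\log n$. This produces $O(\log^2n)$ *cells*.

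Parametrize each cell by $z\in[0,1]^3$, affinely in $(t,\nu,\kappa)$, or in $(1/t,\nu,\kappa)$ when $t\ge t_n$. Subscripts $z$ refer to $S_z$, and $\circ$ marks a fixed point of the cell. By Lemma 1(b) and (d), within a cell,
$$S_z\asymp S_\circ,\quad P_z\asymp P_\circ,\quad G_z\asymp G_\circ,\quad k_z\asymp k_\circ,\quad\pm(S_z-S_{z'})\lesssim|z-z'|\,G_\circ. \tag{8}$$
For $t\ge t_n$ this uses $t_n^{-1}I\lesssim H_{\nu,\kappa}$.

**Proposition 1** *Assume (D), (X) and $\max_j\nu_j\le\nu_-$. Fix a nonconstant $e$, a set $\alpha$ of size $m$, and $u\ge1$ with $m+u\le cn$. With probability at least $1-C(\log n)^2\exp(-u)$, all $\xi\in\mathbb R^m$ satisfy*
$$M(e+X_\alpha\xi)-M(e)\ge c\inf_\theta\Big\{\Delta(\theta)+\sum_{j\in\alpha}\xi_j^2I_j(\theta)\Big\}-C(m+u).$$

*Proof.* Put $k_{\min}=C_0(m+u)\le n$, where $C_0$ is a large constant. The constants in the first three steps do not depend on $C_0$. Consider a cell containing a point with $k_z\ge k_{\min}$. Write $I_j=\operatorname{tr}(K_{\nu_j}S_\circ^{-1})$, and for unit vectors $v\in\mathbb R^m$ let
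$$y_v=\sum_{j\in\alpha}v_jI_j^{-1/2}x_j.$$
By (X), $\operatorname{var}(y_v)\asymp\sum_jv_j^2K_{\nu_j}/I_j$.

*Step 1: the quadratic term.* The matrix $S_\circ^{-1}-P_\circ$ has rank one and lies between $0$ and $S_\circ^{-1}$. Lemma 2 therefore gives $I_j(1-C/k_\circ)\le\operatorname{tr}(K_{\nu_j}P_\circ)\le I_j$. Thus the covariance of $P_\circ^{1/2}y_v$ has trace of order one and norm $O(1/k_\circ)$.

By Bernstein's inequality, $y_v'P_\circ y_v$ deviates from its mean by more than a given small constant with probability at most $2\exp(-ck_\circ)$. The norm of a symmetric $m\times m$ matrix is at most twice its largest absolute quadratic form on a $1/4$-net of the sphere, and there is such a net with at most $9^m$ points [12]. Hence, for large $C_0$, with probability at least $1-2\exp(-u)$,
$$y_v'P_zy_v\gtrsim1\quad\text{for all }v,z. \tag{9}$$

*Step 2: the linear term.* Put $a_z=P_ze$ and $|a|_A^2=a'Aa$. Let $Q>0$ be the infimum of $\psi\{1+\Delta(\theta)/k_\circ\}$ over all $\Sigma_\theta=\psi S_z$ arising from the cell. Apply Lemma 2 at a point where this quantity is at most $2Q$. At the corresponding $z$,
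$$|a_z|_{G_\circ}^2\lesssim k_\circ Q,\qquad|a_z|_{K_{\nu_j}}^2\lesssim I_jQ. \tag{10}$$

If the columns of $B$ form a basis of $\mathbf 1^\perp$, then $P_z=B(B'S_zB)^{-1}B'$. Consequently $a_{z'}-a_z=P_{z'}(S_z-S_{z'})a_z$. By (8) and $G_\circ\lesssim S_{z'}$, for every $A\ge0$,
$$|a_{z'}-a_z|_A^2\lesssim|z-z'|^2\,\|A^{1/2}S_\circ^{-1}A^{1/2}\|\,|a_z|_{G_\circ}^2 .$$
Take first $A=G_\circ$ and then $A=K_{\nu_j}$, using the norm bound of Lemma 2. This extends (10) to every $z$ and gives
$$|a_{z'}-a_z|^2_{K_{\nu_j}}\lesssim|z-z'|^2I_jQ\quad\text{for all }z,z'.$$

The centered Gaussian process $(z,v)\mapsto a_z'y_v$ therefore has standard deviation $O(\sqrt Q)$ and is $O(\sqrt Q)$-Lipschitz in $L_2$. Its index set is bounded in $\mathbb R^{m+3}$. Dudley's entropy bound and Gaussian concentration [12] give, with probability at least $1-2\exp(-u)$,
$$\sup_{z,v}|a_z'y_v|\lesssim\{Q(m+u)\}^{1/2}. \tag{11}$$

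*Step 3: large $k_\theta$.* Suppose that (9) and (11) hold in all the cells considered, and let $k_\theta\ge k_{\min}$. Write $R^2=\sum_j\xi_j^2I_j(\theta)$ and $\Delta=\Delta(\theta)$. We have $P_\theta=P_z/\psi$, $I_j(\theta)\asymp I_j/\psi$ and $Q\le\psi(1+\Delta/k_\circ)$. Expanding the quadratic form gives
$$\begin{aligned}\ell(\theta;e+X_\alpha\xi)-M(e)&\ge\Delta-CR\{(m+u)(1+\Delta/k_\circ)\}^{1/2}+cR^2\\&\ge\Delta+cR^2/2-C'(m+u)(1+\Delta/k_\circ)\\&\ge\Delta/2+cR^2/2-C'(m+u),\end{aligned} \tag{12}$$
provided that $C_0$ is large.

*Step 4: small $k_\theta$.* If $k_\theta<k_{\min}$, increase $\sigma^2$ until $k_\theta$ first equals $k_{\min}$. The quadratic part of $\ell$ does not increase, and by Lemma 1(b) the log-determinant increases by $O(k_{\min})$. Apply (12) at the new parameter. A union bound over the cells completes the proof. ∎

### 3.4 Proofs of Theorem 1 and Corollary 1

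For $\alpha\in\mathcal A$, put $i=|\alpha\setminus\alpha^c|$ and $l=|\alpha^c\setminus\alpha|$. Up to the intercept, $Z-X_\alpha\xi=e+X_{\alpha\cup\alpha^c}\tilde\xi$, where $\tilde\xi_j=\beta_j$ for $j\in\alpha^c\setminus\alpha$.

Apply Proposition 1 to $\alpha\cup\alpha^c$ with $u=c_1\lambda+i\log(2p)$. There are at most $p^i$ such sets for each $i$. Choose $c_1$ small, and then the constant $C$ in the theorem large. The total failure probability is at most a constant times $(\log n)^2\exp(-c_1\lambda)$, and hence at most $\exp(-c_1\lambda/2)$. The remainder in Proposition 1 is at most $\lambda/2+\lambda i/4$.

Since $\mathrm{GIC}_\lambda(\alpha^c)\le M(e)+\lambda p_{\alpha^c}$, outside the failure event
$$\mathrm{GIC}_\lambda(\alpha)-\mathrm{GIC}_\lambda(\alpha^c)\ge cJ(\alpha)+\tfrac34\lambda i-\lambda l-\tfrac12\lambda\qquad\text{for all }\alpha\in\mathcal A .$$
At $\hat\alpha_\lambda$ the left side is nonpositive. If $l=0$, this forces $i=0$, and $J=0$ by definition. If $l\ge1$, it gives $i\le2l$ and $cJ\le3\lambda l/2$. This proves Theorem 1.

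The first part of Corollary 1 follows because $J(\alpha)\ge J_*$ whenever $\alpha\not\supset\alpha^c$. For the second, choose $j\in\alpha^c$ and $\theta$, depending only on $e$, with $\Delta(\theta)+\beta_j^2I_j(\theta)\le J_*+1$. Then
$$\ell(\theta;e+\beta_jx_j)-M(e)=\Delta(\theta)+2\beta_jx_j'P_\theta e+\beta_j^2x_j'P_\theta x_j .$$
Given $e$, the middle term has variance $O((J_*+1)^2)$ by Lemma 2, and the last has mean $O(J_*+1)$. The unpenalized criterion of $\alpha^c\setminus\{j\}$ is thus at most $M(e)+o_p(\lambda)$. By Proposition 1, that of $\alpha^c$ is at least $M(e)-O_p(\log\log n)$. The smaller model saves $\lambda$ in penalty, so it wins with probability tending to one. ∎

### 3.5 Location of the fitted covariance

The remaining theorems need rough information about $\Sigma_\theta$ when $\Delta(\theta)$ is small. It comes from a union bound with Hellinger affinities, as in [1].

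**Lemma 3** *Let $\Sigma_0\le\Sigma_1$ be nonrandom members of (2), with the eigenvalues of $\Sigma_0$ in $[n^{-C},n^C]$. Let $e=\eta+\zeta$, where $\zeta\sim N(0,\Sigma_0)$ is independent of $\eta$, and put*
$$R=\log\det(\Sigma_0^{-1}\Sigma_1)+E(\eta'\Sigma_1^{-1}\eta)+\log n .$$
*There is $U=O_p(R)$ such that, with probability tending to one, the following hold for all $\theta$.*

*(a) At most $U+C\Delta(\theta)$ eigenvalues of $\Sigma_0^{-1}\Sigma_\theta$ lie outside $[1/2,2]$.*

*(b) For a given nonrandom vector $g$, $(g'P_\theta\zeta)^2\lesssim\|\Sigma_0^{1/2}\Sigma_\theta^{-1}\Sigma_0^{1/2}\|\,(g'P_\theta g)\log n$.*

*Proof.* In every cell, restrict $z$ to a grid of mesh $1/n$ and $\psi$ to integer powers of $1+1/n$. By (8), each $\theta$ has a point $\tilde\theta$ of this net with $\Sigma_\theta\le\Sigma_{\tilde\theta}\le(1+C/n)\Sigma_\theta$. In particular, $\ell(\tilde\theta;e)\le\ell(\theta;e)+C$.

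(a) Let $\pi_i$ be the eigenvalues of $\Sigma_0^{-1}\Sigma_\theta$, and put
$$B(\theta)=\tfrac12\sum_i\log\frac{1+\pi_i}{2\sqrt{\pi_i}},\qquad\ell_0=\log\det\Sigma_0+\zeta'\Sigma_0^{-1}\zeta .$$
The Hellinger affinity between $N(a\mathbf 1,\Sigma_\theta)$ and $N(\eta,\Sigma_0)$ is
$$\exp\{-B(\theta)-\tfrac14(\eta-a\mathbf 1)'(\Sigma_\theta+\Sigma_0)^{-1}(\eta-a\mathbf 1)\}.$$
Conditioning on $\eta$ and integrating over $a\in\mathbb R$ gives
$$E\exp\Big\{-\frac{\ell(\theta;e)-\ell_0}4\Big\}\le\exp\{-B(\theta)\}\Big\{\frac{\mathbf 1'\Sigma_\theta^{-1}\mathbf 1}{\mathbf 1'(\Sigma_\theta+\Sigma_0)^{-1}\mathbf 1}\Big\}^{1/2}.$$
The last factor is at most $(1+1/\min_i\pi_i)^{1/2}$.

We have $|\log\pi_i-\log\psi|\le C_1\log n$. There are polynomially many net points with $|\log\psi|\le2C_1\log n$, and all others have $B(\theta)\gtrsim n|\log\psi|$. Hence the sum over the net of $\exp\{B(\theta)/2-(\ell(\theta;e)-\ell_0)/4\}$ has expectation at most $n^C$. By Markov's inequality, with probability tending to one, for all $\theta$,
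$$2B(\tilde\theta)\le\ell(\theta;e)-\ell_0+C\log n=\Delta(\theta)+M(e)-\ell_0+C\log n .$$

Evaluating the likelihood at $\Sigma_1$ shows that
$$M(e)-\ell_0\le\log\det(\Sigma_0^{-1}\Sigma_1)+\eta'\Sigma_1^{-1}\eta+2\eta'\Sigma_1^{-1}\zeta=O_p(R).$$
Each eigenvalue counted in (a) contributes at least a positive constant to $B(\tilde\theta)$. This proves (a).

(b) The claim is invariant under scaling of $\Sigma_\theta$, so only polynomially many net points matter. At those points it follows from Gaussian tail bounds. It extends to all $\theta$ by the Cauchy–Schwarz inequality, since $0\le P_\theta-P_{\tilde\theta}\le(C/n)P_\theta$ and $P(\zeta'\Sigma_0^{-1}\zeta\le2n)\to1$. ∎

From now on, constants may also depend on the fixed quantities in Theorems 2 and 3. The notation $A\gtrsim_pB$ means $B=O_p(A)$.

### 3.6 Proofs of Theorem 2 and Corollary 2

First consider the example in which $g$ is the sine of the first coordinate. By (D) and a volume comparison, any interval of length $\epsilon$ contains $O(n\sqrt{\epsilon+h})$ of the values $g(s_i)$. Since $h\to0$, the sample variance stays away from zero.

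Let $\hat\theta$ minimize $\ell(\cdot;e)$, and mark quantities evaluated there by hats. They are independent of $x_1$. The gain from adding $x_1$ is
$$\Lambda=M(e)-\inf_\xi M(e-\xi x_1)\ge(x_1'\hat Pe)^2/(x_1'\hat Px_1).$$
Given $e$, the variable $x_1'\hat Pe$ is centered Gaussian. By (X), the Cauchy–Schwarz inequality and (3), its variance is at least $c(g'\hat Pe)^2/V$. The denominator has conditional mean at most $C(n/V)\operatorname{tr}(H_{\nu_1}\hat\Sigma^{-1})$. Thus
$$\Lambda\gtrsim_p\frac{(g'\hat Pe)^2}{n\operatorname{tr}(H_{\nu_1}\hat\Sigma^{-1})}. \tag{13}$$

Let $\nu=\nu_+$ in case (i) and $\nu=\nu_-$ in case (ii). Put $b=b(\nu)$, $H=H_{\nu,\kappa_-}$ and $m=n/V=n^{1-\delta}$. Since $b(\nu_1)>b$, we can choose $\rho$ with
$$b-1<\rho b<\min\{b,\ b(\nu_1)-1\}.$$
Then $\gamma_0=\rho b-b+1$ lies in $(0,1)$. Lemma 1(a) and the inequality $\min(1,y)\le y^\rho$ give
$$\operatorname{tr}\{H_{\nu_1}(I+tH)^{-1}\}\lesssim Vt^{-\rho}. \tag{14}$$
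The statements below hold with probability tending to one.

*Case (i).* Apply Lemma 3 with $\eta=g$, $\Sigma_0=\sigma_\varepsilon^2I$ and $\Sigma_1=\sigma_\varepsilon^2(I+t_1H)$, where $t_1=m^{b/(b+1)}$. By Lemma 1(b) and (3), $R\lesssim Vm^{1/(b+1)}=o(n)$. So all but $k=O_p(R)$ eigenvalues of $\hat\Sigma$ lie in $[\sigma_\varepsilon^2/2,2\sigma_\varepsilon^2]$.

The eigenvalue of rank $k+1$ gives $\hat\tau^2\lesssim1$ and $\hat\sigma^2\lesssim(1+k/V)^{b(\hat\nu)}=O_p(t_1)$. The Matérn part then contributes $o_p(1)$ to the eigenvalue of rank $\lceil n/2\rceil$, so $\hat\tau^2\gtrsim1$. With $t=\hat\tau^2+\hat\sigma^2=O_p(t_1)$, and since $\hat\nu\le\nu_+$,
$$I+tH\lesssim\hat\Sigma\lesssim tI .$$
Hence $g'\hat Pg\gtrsim n/t$, which grows polynomially, and Lemma 3(b) yields $g'\hat Pe\ge g'\hat Pg/2$. By (13) and (14),
$$\Lambda\gtrsim_pm\,t^{\rho-2}\gtrsim_pm^{\gamma_0/(b+1)} .$$

*Case (ii).* Let $A=m^{-\gamma_0/4}$ and $\zeta\sim N(0,H)$. The error is taken to be $g+\zeta/A$, whose random part has pointwise variance of order $m^{\gamma_0/2-1}\to0$. Since $\Lambda$ is invariant under scaling of the error, we may work with $e=Ag+\zeta$.

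Apply Lemma 3 with $\Sigma_0=\Sigma_1=H$. By (3), $R\lesssim nA^2$. Part (a), the min–max principle and Lemma 1(b) give
$$\hat\tau^2+\hat\sigma^2(i/V)^{-b(\hat\nu)}\asymp(i/V)^{-b}\qquad\text{for }i=\lfloor n/2\rfloor,\ \lfloor nA^{1/2}\rfloor,\ \lfloor nA\rfloor .$$
The first index shows that $\hat\tau^2\lesssim m^{-b}$, which is negligible at the other two. Comparing those two gives $A^{b(\hat\nu)-b}\asymp1$. Hence $\hat\nu-\nu=O(1/\log n)$ and $\hat\sigma^2\asymp1$.

By Lemma 1(b) and (d), $\hat\Sigma\asymp H\asymp t^{-1}(I+tH)$ with $t=m^b$. Therefore $g'\hat Pg\gtrsim n$, and Lemma 3(b) gives $g'\hat Pe\gtrsim An$. By (13) and (14),
$$\Lambda\gtrsim_pA^2m\,t^{\rho-1}=m^{\gamma_0/2}.$$

In both cases, $\mathrm{GIC}_\lambda(\emptyset)-\mathrm{GIC}_\lambda(\{1\})=\Lambda-\lambda$ is positive with probability tending to one if $\lambda\le n^\gamma$ and $\gamma$ is small. This proves Theorem 2.

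The first case of Corollary 2 follows from Theorem 1. The second follows from Theorem 2(ii), because the supremum over deterministic $e$ is at least the average over a random $e$. ∎

### 3.7 Proof of Theorem 3

(i) It suffices to show that, uniformly in $j$,
$$\inf\{I_j(\theta):\Delta(\theta)\le N(\nu_0)\}\gtrsim_pN(\nu_j). \tag{15}$$
Indeed, this gives $J(\alpha)\gtrsim_p\min\{N(\nu_0),\sum_{j\in\alpha^c\setminus\alpha}\beta_j^2N(\nu_j)\}$ uniformly in $\alpha$, and Theorem 1 applies.

Suppose first that $\nu_0=0$ or $\delta=1$. Then $N(\nu)=nh^{2\nu}$ and $|e|^2=O_p(n)$. If $\Delta(\theta)\le n$, comparison with the covariance $(|e|^2/n)I$ gives
$$\log\det\Sigma_\theta\le n\log(|e|^2/n)+2n.$$
By the arithmetic–geometric mean inequality, $\operatorname{tr}\Sigma_\theta^{-1}\gtrsim n^2/|e|^2$. Since $K_{\nu_j}\gtrsim h^{2\nu_j}I$, (15) follows.

Now let $\nu_0>0$ and $\delta<1$, and put $\bar\nu=\nu_++d/2$. We first approximate $\eta$ by a smooth process. Take a smooth, compactly supported $\varphi$ with integral one, and with $m$ as in (S) define
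$$A_r\eta(s)=\int\{\eta(s)-(-1)^m\nabla_{rv}^m\eta(s)\}\varphi(v)\,dv .$$
This is convolution with a fixed smooth, compactly supported kernel at scale $r$. In the norm $\sup_s\{E(\cdot)^2\}^{1/2}$, condition (S) shows that $\eta-A_r\eta$ and $\eta-A_r^2\eta$ are $O(r^{\nu_0})$. In the same norm, the derivatives of order $i$ of
$$(A_r^2-A_{2r}^2)\eta=(A_r+A_{2r})(A_r-A_{2r})\eta$$
are $O(r^{\nu_0-i})$. Interpolating between integer orders gives, for $r\le1$,
$$E\|\chi(A_r^2-A_{2r}^2)\eta\|_{(\bar\nu)}^2\lesssim Vr^{2(\nu_0-\bar\nu)}.$$
Sum the corresponding norms over the scales $r,2r,4r,\dots$ up to order one, where the smoothed process has bounded derivatives in mean square. Since $\nu_0<\bar\nu$, the sum is geometric, and
$$E\|\chi A_r^2\eta\|_{(\bar\nu)}^2\lesssim Vr^{2(\nu_0-\bar\nu)}.$$

Choose $r=(V/n)^{1/(2\nu_0+d)}$, so that $N(\nu)=nr^{2\nu}$ and $N(\nu_0)=Vr^{-d}$. Put
$$\Sigma_0=\sigma_\varepsilon^2I,\qquad\Sigma_1=\sigma_\varepsilon^2(I+r^{-2\bar\nu}H_{\nu_+,\kappa_-}).$$
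Lemma 1(b) gives $\log\det(\Sigma_0^{-1}\Sigma_1)\lesssim N(\nu_0)$. With $y=A_r^2\eta$, inequality (3) gives
$$E(\eta'\Sigma_1^{-1}\eta)\lesssim E|\eta-y|^2+r^{2\bar\nu}(n/V)\,E(y'K_{\nu_+}^{-1}y)\lesssim N(\nu_0).$$

By Lemma 3(a), there is an integer $k=O_p(N(\nu_0))=o_p(n)$ such that every $\Sigma_\theta$ with $\Delta(\theta)\le N(\nu_0)$ has at most $k$ eigenvalues above $2\sigma_\varepsilon^2$. We may take $k\ge V$. The trace inequality used in Lemma 2 now yields
$$I_j(\theta)\gtrsim\sum_{k<i\le2k}\mu_i(K_{\nu_j})\gtrsim n(k/V)^{-2\nu_j/d}\gtrsim_pN(\nu_j).$$
This proves (15).

(ii) Let $e\sim N(0,\Sigma_0)$. The Kullback–Leibler divergence between the two laws of $(Z,x_1,\dots,x_p)$ is
$$\tfrac12\beta_j^2E(x_j'\Sigma_0^{-1}x_j)\lesssim\beta_j^2\operatorname{tr}(K_{\nu_j}\Sigma_0^{-1}).$$
A bounded divergence rules out a consistent test, and hence a rule that is consistent under both laws. It remains to find $\Sigma_0$ for which the trace is $O(N(\nu_j))$.

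If $\nu_0>0$, let $\eta$ be stationary Gaussian with spectral density $f_{\nu_0}$, and let $\sigma^2_\varepsilon=1$. Condition (S) holds, since $\int|\exp(\mathrm i\omega'v)-1|^{2m}f_{\nu_0}\,d\omega\lesssim|v|^{2\nu_0}$. Here $\Sigma_0=I+(n/V)H_{\nu_0}$. Apply Lemma 1(a) and split the integral at $|\omega|=1/r$, with $r$ as above. Because $\nu_j<\nu_0+d/2$, the trace is $O(nr^{2\nu_j})=O(N(\nu_j))$.

If $\nu_0=0$, take $\Sigma_0=nK_{\nu_j}^{1/2}/\operatorname{tr}K_{\nu_j}^{1/2}$, so that $E|e|^2=n$. Since $b(\nu_j)<2$, Lemma 1(b) gives
$$\operatorname{tr}(K_{\nu_j}\Sigma_0^{-1})=(\operatorname{tr}K_{\nu_j}^{1/2})^2/n\lesssim nh^{2\nu_j}=N(\nu_j).\qquad∎$$
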